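# The Weight Norm of Perfect Global Minima of Empirical Risk Minimization on Over-parameterized Deep ReLU Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Wang and Zhou proved that empirical risk minimization (ERM) on over-parameterized deep ReLU nets has global minima that interpolate $m$ noisy samples and generalize at an almost optimal rate. We construct global minima that attain the optimal rate with essentially the smallest possible weights. For depth of order $\log m$ and inputs in $\mathbb R^d$, the least path norm of an interpolant with generalization error $m^{-\alpha}$ is $m^{\theta+o(1)}$, where
$$\theta=\max\Big\{\frac12,\ \frac{1+\alpha}{d}+\frac1{\min\{d,4\}}\Big\}.$$
Thus generalization costs no extra power of $m$ over interpolation exactly when $d\ge4(1+\alpha)$. For $d\ge3$ we also determine the least norm at every fixed depth, up to logarithmic factors.

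## I. Introduction

Deep nets can fit noisy labels exactly and still predict well [2]. Interpolation is known to be compatible with optimal rates for local averaging rules [3] and, up to logarithms, for ReLU nets [1], [4]. In particular, Lin, Wang and Zhou [1] considered $r$-smooth regression functions and nets of depth $\gtrsim\log m$, with first width $\gtrsim m$ and later widths $\gtrsim\log m$. They proved that infinitely many global minima of ERM have generalization error $O((m/\log m)^{-2r/(2r+d)})$, and called such minima *perfect*.

Once a net is over-parameterized, its capacity is usually measured by the size of its weights [5]–[9]. From this viewpoint the existing theory leaves three gaps.

- **Size of the construction.** The nets of [1] spend one localized unit on each sample. Its slope is at least the reciprocal of the least distance between inputs, which is typically of order $m^{-2/d}$. The path norm is then of order $m^{1+2/d}$ or more.
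- **Lower bounds.** Rademacher complexity bounds show that fitting noise needs a norm of about $\sqrt m$. They do not distinguish good interpolants from bad ones.
- **Model.** Trade-offs between the norm and the error of interpolants are known in kernel and Sobolev spaces [10]–[12], where there is no depth.

This leads to the following problem.

**Problem 1.** *How small can the weights of a perfect global minimum be? Must they be much larger than the weights needed just to interpolate?*

We solve Problem 1 at the level of exponents. Our first result strengthens the theorem of [1]. It removes the logarithm from the rate and, for wide nets and bounded input densities, gives perfect global minima with the optimal norm exponent. For $d\ge8$ this exponent is $1/2$, whatever the smoothness. Our second result gives the optimal exponent at each fixed depth when $d\ge3$.

The upper bounds come from a deepening scheme in which the corrections at different samples share neurons. The lower bounds come from second differences of nets at scales finer than the spacing of the data.

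Sections II and III treat growing and fixed depth. Section IV discusses related work, Section V evaluates the exponents, and Section VI contains the proofs.

## II. Global Minima of ERM on Deep Nets of Growing Depth

Let $\sigma(t)=\max\{t,0\}$ and $\mathcal J_\ell(x)=W_\ell x+b_\ell$. A net of depth $L$ and widths $d_1,\dots,d_L$ is
$$f=a\cdot\sigma\circ\mathcal J_L\circ\dots\circ\sigma\circ\mathcal J_1 .$$
Its *path norm* $\mathcal P(f)$ is its output at $(1,\dots,1)$ after every weight and bias has been replaced by its absolute value. Let $\Psi_{d_1,\dots,d_L,m}$ be the set of global minima of the training error $\frac1m\sum_i(f(x_i)-y_i)^2$ over these nets.

We use the model of [1]:
$$y_i=f^*(x_i)+\varepsilon_i,\qquad i=1,\dots,m .$$
The $x_i$ are i.i.d. with law $\rho$ on $\mathbb I^d=[-1,1]^d$. The $\varepsilon_i$ are independent of each other and of the inputs, with $\mathbf E\varepsilon_i=0$ and $|\varepsilon_i|\le1$. Write $\|\cdot\|_\rho$ for the norm of $L^2_\rho$.

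The function $f^*$ lies in $Lip^{(r,c_0)}$. With $r=r_0+\mu$, $r_0\in\mathbb N_0$ and $0<\mu\le1$, this means that its derivatives of order at most $r_0$ are bounded by $c_0$, and those of order $r_0$ are $\mu$-Hölder with constant $c_0$. The minimax rate is $m^{-\alpha_r}$, where $\alpha_r=2r/(2r+d)$.

For $2\le p<\infty$, let $\Xi_p$ be the set of $\rho$ satisfying the distortion condition $\|f\|_\rho\le D\|f\|_{L^p(\mathbb I^d)}$ with a fixed $D$. Thus $\Xi_2$ consists of bounded densities. The model is *nondegenerate* if the density of $\rho$ lies between two positive constants and $\mathbf E\varepsilon_i^2\ge\kappa^2>0$.

Constants $c,C$ may depend on these parameters and on $\alpha,\delta$ below. They depend on $L$ only when $L$ is fixed. We write $A\lessapprox B$ for $A\le CB\log^Cm$. Put
$$\theta_\infty(\alpha)=\max\Big\{\frac12,\ \frac{1+\alpha}{d}+\frac1{\min\{d,4\}}\Big\}.$$

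We begin with the cost of interpolation alone. Let $\mathcal V_L$ be the infimum of $\mathcal P$ over all interpolating nets of depth $L$ and arbitrary widths.

**Proposition 1.** *Let the model be nondegenerate and $\delta>0$. The following hold with probability tending to one.*

*(i) If $L\to\infty$ and $L=m^{o(1)}$, then $m^{\theta_\infty(0)-\delta}\le\mathcal V_L\le m^{\theta_\infty(0)+\delta}$.*

*(ii) If $d\ge3$ and $d_2+\dots+d_L\le m^{o(1)}$, then every interpolating net has path norm at least $m^{(d+3)/(2d)-\delta}$, whatever $d_1$ is.*

Our first main result is the following.

**Theorem 1.** *Let $d\ge1$, $r,c_0,\delta>0$, $2\le p<\infty$ and $0<\alpha\le\alpha_r$.*

*(i) If $L\ge1$, $d_1\ge5m$ and $d_2,\dots,d_L\ge2$, then there are infinitely many $h\in\Psi_{d_1,\dots,d_L,m}$, constructed from the data, which interpolate almost surely and satisfy*
$$\sup_{f^*\in Lip^{(r,c_0)},\ \rho\in\Xi_p}\mathbf E\|h-f^*\|_\rho^2\le Cm^{-\alpha}.\tag{1}$$

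*(ii) If $p=2$, $L\ge L_0(d,\delta)$ and all widths are at least $m^{12}$, then these $h$ can be chosen so that, with probability at least $1-C/\log m$,*
$$\mathcal P(h)\le m^{\theta_\infty(\alpha)+\delta}.$$

*(iii) Let the model be nondegenerate and let $L$ be arbitrary. With probability at least $1-C/\log m$, every net $f$ of depth $L$ and arbitrary widths such that*
$$\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2\le\frac{\kappa^2}4,\qquad\|f-f^*\|_\rho^2\le m^{-\alpha}\log m\tag{2}$$
*satisfies $\mathcal P(f)\gtrapprox L^{-2}m^{\theta_\infty(\alpha)}$.*

Part (i) with $\alpha=\alpha_r$ is the conclusion of [1] without the logarithm, and it follows by combining known tools. The substance of the theorem is in (ii) and (iii). They match whenever $L\to\infty$ and $L=m^{o(1)}$, which includes the depth $L\sim\log m$ used in [1]. The lower bound holds for each individual $f^*$, even for nets chosen with knowledge of $f^*$.

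For $d\ge3$ we have $\theta_\infty(\alpha)<(d+3)/(2d)$. By Proposition 1(ii), our perfect global minima therefore have polynomially smaller norm than *any* interpolant whose depth and later widths are logarithmic. So some polynomial growth of the later layers is necessary in (ii), although we have not optimized the power $12$.

Comparing $\theta_\infty(\alpha_r)$ with $\theta_\infty(0)$ answers the second question of Problem 1.

**Corollary 1.** *Let the model be nondegenerate, $L\to\infty$ and $L=m^{o(1)}$. The following hold with probability tending to one.*

*(i) If $d\ge4(1+\alpha_r)$, and in particular if $d\ge8$, then for every $\delta>0$ the optimal rate is attained by global minima of path norm at most $m^\delta\mathcal V_L$.*

*(ii) If $d<4(1+\alpha_r)$, then for some $\delta>0$ every interpolant with error at most $m^{-\alpha_r}\log m$ has path norm at least $m^\delta\mathcal V_L$.*

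## III. Global Minima of ERM on Deep Nets of Fixed Depth

Define
$$s_1=\frac{d+3}2,\qquad s_{L+1}=\frac d2+2-\frac d{s_L}.$$
The map in this recursion is increasing, and $s_{L+1}-s_L=-(s_L-2)(s_L-d/2)/s_L$. Hence $s_L$ is nonincreasing, exceeds $d/2$, and tends to $\max\{2,d/2\}$.

For $d\ge3$ put $\theta_1(\alpha)=\frac12+\frac{3(1+\alpha)}{2d}$ and, for $L\ge2$,
$$\theta_L(\alpha)=\max\Big\{\frac12+\Big(2-\frac d{s_{L-1}}\Big)\frac{1+\alpha}d,\ \ \frac{s_{L-1}}{2d}+\frac{1+\alpha}d\Big\}.\tag{3}$$
Then $\theta_L(0)=s_L/d$. For $d\le2$ and $L\ge2$, let $\theta_L(\alpha)$ denote the second term in (3). In every dimension, $\theta_L\to\theta_\infty$ uniformly on $[0,1]$.

**Theorem 2.** *Let $d\ge3$ and $0<\alpha\le\alpha_r$, and fix $L\ge1$. Each norm bound below holds with probability at least $1-C/\log m$.*

*(i) If $p=2$ and all widths are at least $m^{12}$, then there are infinitely many interpolating $h\in\Psi_{d_1,\dots,d_L,m}$ satisfying (1) and $\mathcal P(h)\lessapprox m^{\theta_L(\alpha)}$.*

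*(ii) In a nondegenerate model, every net of depth $L$ satisfying (2) has $\mathcal P(f)\gtrapprox m^{\theta_L(\alpha)}$.*

*(iii) In a nondegenerate model, $m^{\theta_L(0)}\lessapprox\mathcal V_L\lessapprox m^{\theta_L(0)}$.*

The two terms of (3) come from different constructions. The first is the cost of producing many spikes from rapidly oscillating univariate functions. The second applies to thinner spikes, which are cheaper to obtain by sharpening wider ones.

Since $\theta_L$ is strictly increasing in $\alpha$, Corollary 1(i) has no analogue at fixed depth.

**Corollary 2.** *Let the model be nondegenerate, $d\ge3$, $L$ fixed and $\alpha>0$. With probability tending to one, every interpolant of depth $L$ and path norm at most $m^{o(1)}\mathcal V_L$ has error larger than $m^{-\alpha}$.*

## IV. Related Work and Discussions

The idea of adding narrow spikes to a good estimator underlies [1], [3], [4], [11], and we take the teacher–student formulation from [1]. These works do not optimize the weights of a ReLU net. Nagler [13] obtains minimax rates without logarithms for ERM over ReLU classes of controlled size, outside the interpolation regime.

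The closest lower bounds concern other function spaces. Rakhlin and Zhai [10] and Haas et al. [11] prove inconsistency of kernel interpolants of minimal or nearly minimal norm. Karhadkar et al. [12] show, for $d/q<k<3d/(2q)$, that interpolants within a factor $\Gamma$ of the least $W^{k,q}$ norm have error at least $c\Gamma^{-qd/(kq-d)}$. The first term of (3) has this form with $q=2$ and $k=s_L$. The second term, and the flat part of $\theta_\infty$, have no counterpart there.

The classes of nets with bounded path norm are studied in [8], [9], [16]–[18], and the shallow theory we use is from [14], [15], [19]. Depth separation for these classes is the subject of [18]. We have not compared our auxiliary estimates with that preprint in detail. We claim no priority for Lemma 7 or for the case $\nu=N$ of Lemma 4, and we prove both to keep the paper self-contained. Such global estimates describe the endpoint $\alpha=0$. Our contribution is the dependence on $\alpha$, which needs the case $\nu<N$ of Lemma 4 and the local estimate in Lemma 8.

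Several questions remain open. Our norm bounds assume a bounded density, and Theorem 2 does not cover $d\le2$. As in [1], the upper bounds are existence results and do not say which minimum gradient descent finds.

## V. Numerical Examples

The table evaluates our formulas at $r=d/2$, so that $\alpha_r=1/2$. Each entry is $\theta_L(0)\,/\,\theta_L(1/2)$: the norm exponent for interpolation, then that for a perfect global minimum. The last column is the lower estimate $1+2/d$ for the construction of [1].

| $d$ | $L=1$ | $L=2$ | $L=3$ | $L\sim\log m$ | [1] |
|---|---|---|---|---|---|
| 3 | 1.000 / 1.250 | 0.833 / 1.000 | 0.767 / 0.917 | 0.667 / 0.833 | 1.667 |
| 4 | 0.875 / 1.063 | 0.714 / 0.821 | 0.650 / 0.732 | 0.500 / 0.625 | 1.500 |
| 8 | 0.688 / 0.781 | 0.568 / 0.602 | 0.530 / 0.545 | 0.500 / 0.500 | 1.250 |

## VI. Proofs

We write $|x|$ for the maximum norm and $x^{(k)}$ for coordinates. In statements that hold with probability $1-C/\log m$, we may assume that $m$ is large.

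Let $\mathcal F_0=\{\omega\cdot x+b:|\omega|_1+|b|\le1\}$ and
$$\mathcal F_L=\Big\{\sum_a\lambda_a\sigma(h_a):\ h_a\in\mathcal F_{L-1},\ \sum_a|\lambda_a|\le1\Big\},$$
with finite sums. By the homogeneity of $\sigma$ and the identity $1=\sigma(1)$, $\mathcal F_L$ is the set of functions computed by nets of depth $L$ and path norm at most $1$. Its members are $1$-Lipschitz and bounded by $\max\{1,|x|\}$. Since $\sigma\circ\sigma=\sigma$, we have $\mathcal F_L\subset\mathcal F_{L+1}$ for $L\ge1$.

Using $t=\sigma(t)-\sigma(-t)$, any net can be extended to any larger depth with two neurons per layer and twice the path norm.

### A. Deepening scheme with small weights

In this subsection $L$ is fixed. The next theorem turns any bounded teacher net into an interpolating student: apply it to the rescaled residuals and add the result to the teacher.

**Theorem 3.** *Let $\rho\in\Xi_2$, $0\le\alpha<1$ and $L\ge1$, with $L\ge2$ if $d\le2$. With probability at least $1-C/\log m$ over the inputs, for every $(c_i)\in[-1,1]^m$ there is a net $S$ of depth $L$ and widths $\lessapprox m^{11}$ such that*
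$$S(x_i)=c_i\ \text{ for all } i,\qquad\|S\|_\rho^2\le Cm^{-\alpha},\qquad\mathcal P(S)\lessapprox m^{\theta_L(\alpha)}.$$

Let $\mathcal B_q$ be the closure in $C(\mathbb I^q)$ of the class $\mathcal F_1$ in $q$ variables.

**Lemma 1.** *(a) A function $\chi(x^{(k)})$ lies in $C\|\chi\|_{C^2[-1,1]}\mathcal B_d$.*

*(b) Every $g\in H^{(d+3)/2}(\mathbb R^d)$ lies in $C\|g\|_{H^{(d+3)/2}}\mathcal B_d$.*

*(c) If $\Phi\in C_c^\infty(\mathbb R^q)$ and $V\ge1$, then $\Phi(V\,\cdot)\in C_\Phi V\mathcal B_q$.*

*(d) Every member of $\mathcal B_q$ is uniformly within $Ck^{-1/2}$ of a shallow net with $k$ neurons and path norm at most $1$. It is also uniformly within $Ck^{-1/2-3/(2q)}$ of a shallow net with $k$ neurons.*

**Proof.** Part (a) is Taylor's formula with integral remainder, and (b) is the embedding theorem of [14]. The first bound in (d) is Maurey's sampling argument, as in the proof of [9, Proposition 2.2]. The second is [15, Theorem 3].

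For (c) we follow [19]. After multiplying by a bump in a dummy variable, we may take $q$ odd. Radon inversion then gives $\Phi(z)=\int_{\mathbb S^{q-1}}\phi_\omega(\omega\cdot z)\,d\omega$, where $\phi_\omega$ is a multiple of the $(q-1)$-th derivative of the Radon transform of $\Phi$. The $\phi_\omega$ are uniformly smooth and supported in a common interval. Hence
$$\Phi(Vz)=\iint\sigma(V\omega\cdot z-b)\,\phi_\omega''(b)\,db\,d\omega ,$$
which proves (c). ∎

We track norm and size together. At depth $1$, a function has *cost* $(V,W)$ if it lies in $V\mathcal B_d$ and $W\ge1$. At depth $L\ge2$, it has cost $(V,W)$ if on $\mathbb I^d$ it is a finite sum
$$\sum_a\lambda_a\Gamma_a(f_{a1},\dots,f_{aq_a}),\qquad\Gamma_a\in\mathcal B_{q_a},\quad 1\le q_a\le2d+1,$$
where $f_{ab}$ has cost $(1,W_{ab})$ at depth $L-1$, $\sum|\lambda_a|\le V$ and $\sum W_{ab}\le W$.

**Lemma 2.** *(a) Costs add under sums. Cost $(V,W)$ at depth $L$ implies cost $(2V,W)$ at depth $L+1$.*

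*(b) Let $\Phi\in C_c^\infty(\mathbb R^q)$ with $q\le2d+1$, and let $f_b$ have cost $(V,W_b)$ at depth $L-1$, where $V\ge1$. Then $\Phi(f_1,\dots,f_q)$ has cost $(C_\Phi V,\sum W_b)$ at depth $L$.*

*(c) A function of cost $(V,W)$ at depth $L$ is uniformly within $CVk^{-1/2}$ of a net of depth $L$, widths at most $Wk$ and path norm at most $V$.*

**Proof.** For (a), the identity function lies in $2\mathcal B_1$. For (b), apply Lemma 1(c) with the inputs $f_b/V$.

For (c), replace each $\Gamma_a$ by $k$ neurons using Lemma 1(d), and treat the $f_{ab}$ by induction. The approximants of the $f_{ab}$ have path norm at most $1$, so they take values in $[-1,1]$. Each $\Gamma_a$ is $1$-Lipschitz, so the errors of the layers add. ∎

Fix *profiles* $\psi_1,\dots,\psi_d\in C^\infty(\mathbb R)$ supported in $[-R,R]$, where $R\in\mathbb N$. For $N\in\mathbb N$ and $j\in\mathbb Z^d$ put
$$B_{N,j}(x)=\prod_{k=1}^d\psi_k(Nx^{(k)}-j_k).$$
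For $1\le\nu\le N$, a *$(\nu,N)$-sum* is a function $\sum_{j\in J}c_jB_{N,j}$ with $|c_j|\le1$ whose centers $j/N$ lie in $\mathbb I^d$ and are $1/\nu$-separated. Let $\zeta$ be smooth, equal to $1$ on $[-R-1,R+1]$ and supported in $[-R-2,R+2]$. Write $Z_{n,l}$ for the bumps with all profiles equal to $\zeta$.

The next lemma writes a sum of fine bumps as an average of products of one coarse function and $d$ univariate functions.

**Lemma 3.** *Let $n\le K$ be positive integers and let $g=\sum_{j\in J}c_jB_{K,j}$ be a $(K,K)$-sum. Assign each $j/K$ to a nearest point $l/n$, $l\in\mathbb Z^d$, and suppose that every resulting group $J_l$ has at most $A^2$ elements. Then*
$$g(x)=3^dA\;\mathbf E\Big[u(x)\prod_{k=1}^d\chi_k(x^{(k)})\Big]\tag{4}$$
*on a probability space with at most $C(K/n)^{2d}$ points. Here $u$ is an $(n,n)$-sum with profile $\zeta$, $|\chi_k|\le C$ and $\|\chi_k\|_{C^2}\le CK^2$.*

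**Proof.** Let $E_l=\{j\in\mathbb Z^d:|j-Kl/n|\le(2R+2)K/n\}\supset J_l$. Then $Z_{n,l}B_{K,j}=B_{K,j}$ for $j\in J_l$, and $Z_{n,l}B_{K,j}=0$ for $j\notin E_l$.

Put $P=\lceil(4R+4)K/n\rceil+1$. There are $P$ four-wise independent uniform signs on a space with $O(P^2)$ points [25]. Take $d$ independent copies and extend them periodically to sequences $(\xi_{k,i})_{i\in\mathbb Z}$. Let $\xi_j=\prod_k\xi_{k,j_k}$.

The first four moments of $X=\sum_{j\in E_l}a_j\xi_j$ are the same as for independent signs. So $\mathbf EX^2=|a|_2^2$, and $\mathbf EX^4\le9^d|a|_2^4$ by Bonami's inequality. Hölder's inequality gives $\mathbf E|X|\ge3^{-d}|a|_2$.

The functional $X\mapsto\sum_{j\in J_l}a_jc_j$ therefore has norm at most $3^dA$ on this subspace of $L^1$. By the Hahn–Banach theorem there is a random variable $F_l$ with $|F_l|\le1$ and
$$3^dA\,\mathbf E[F_l\xi_j]=c_j\mathbf 1_{j\in J_l},\qquad j\in E_l .$$
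Set $u=\sum_{l:J_l\ne\varnothing}F_lZ_{n,l}$ and $\chi_k(t)=\sum_i\xi_{k,i}\psi_k(Kt-i)$. Then $\prod_k\chi_k=\sum_j\xi_jB_{K,j}$, and expanding the product gives (4). ∎

Define $V_1(\nu,N)=\nu^{d/2}N^{3/2}$ and, for $L\ge2$ and $s=s_{L-1}$,
$$V_L(\nu,N)=\begin{cases}\nu^{d/2}N^{2-d/s},&N\le\nu^{s/2},\\ \nu^{s/2}N,&N>\nu^{s/2}.\end{cases}$$
Since $s\ge2$, we have $V_L(n,n)=n^{s_L}$. For $d\ge3$ we have $s\le d$, and $V_L$ is the larger of the two expressions. For $d\le2$ it is the smaller.

**Lemma 4.** *Every $(\nu,N)$-sum $g$ has cost $(CV_L(\nu,N),CN^{2d})$ at depth $L$, where $C$ depends on $d$, $L$ and the profiles.*

**Proof.** We use induction on $L$, for all profiles at once. The sum has at most $C\nu^d$ terms, whose supports have bounded overlap. So $\|g\|_{H^k}\le C\nu^{d/2}N^{k-d/2}$ for integers $k\ge0$, and by interpolation for $k=(d+3)/2$. Lemma 1(b) settles $L=1$. Now let $L\ge2$ and $s=s_{L-1}$.

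*Case 1: $N\le\nu^{s/2}$.* Apply Lemma 3 with $K=N$ and $n=\lceil N^{2/s}\rceil\le\min\{N,2\nu\}$. By separation we may take $A=C(\nu/n)^{d/2}$. At depth $L-1$, the function $u$ has cost $(Cn^s,Cn^{2d})$, where $n^s\le CN^2$, and each $\chi_k$ has cost $(CN^2,1)$.

These $d+1$ functions are bounded by a constant, so their product is a fixed $C_c^\infty$ function of them. By (4) and Lemma 2, $g$ has cost
$$\big(C(\nu/n)^{d/2}N^2,\ C(N/n)^{2d}n^{2d}\big),$$
as required.

*Case 2: $N>\nu^{s/2}$.* Let $n=\lceil\nu\rceil$ and $K=\lceil\nu^{s/2}\rceil$. Then $n\le K\le N$ and $n^s\le CK^2$. For each center $z_j=j/N$, let $i(j)/K$ and $l(j)/n$ be nearest points of the two lattices.

After splitting $J$ into boundedly many classes, we may assume that the centers are $(2R+10)/\nu$-separated and that all $i(j)$ are congruent to one vector $i^*$ modulo $2R+8$.

Let $\tilde\zeta$ be smooth, equal to $1$ on $[-R-3,R+3]$ and supported in $[-R-4,R+4]$, with bumps $\tilde Z_{n,l}$. Define
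$$G_k(x)=\frac1K\sum_{i\equiv i_k^*}(Kx^{(k)}-i)\,\tilde\zeta(Kx^{(k)}-i)-\sum_{j\in J}\Big(z_j^{(k)}-\frac{i_k(j)}K\Big)\tilde Z_{n,l(j)}(x).$$
The first sum is univariate, with $C^2$ norm at most $CK$. The second is $1/K$ times an $(n,n)$-sum. So $G_k$ has cost $(CK,Cn^{2d})$ at depth $L-1$.

On the support of $Z_{K,i(j)}$ the first sum equals $x^{(k)}-i_k(j)/K$. There we also have $|nx-l(j)|\le R+3$, so $\tilde Z_{n,l(j)}=1$, and the other bumps in the second sum vanish. Hence $G_k(x)=x^{(k)}-z_j^{(k)}$ on this support. Since $Z_{K,i(j)}=1$ on the support of $B_{N,j}$, we obtain
$$g=\tilde g\prod_{k=1}^d\psi_k(NG_k),\qquad\tilde g=\sum_{j\in J}c_jZ_{K,i(j)}.$$

Apply Lemma 3 to $\tilde g$, with $A=1$. It expresses $g$ as an average of at most $C(K/n)^{2d}$ functions
$$\Phi(u,\chi_1,\dots,\chi_d,NG_1,\dots,NG_d),$$
with a fixed $\Phi\in C_c^\infty(\mathbb R^{2d+1})$. As $K^2\le NK$, each argument has cost $(CNK,Cn^{2d})$ at depth $L-1$. So $g$ has cost $(CNK,CK^{2d})$ at depth $L$. ∎

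**Proof of Theorem 3.** Let $N$ be the least power of two with $N^d\ge m^{1+\alpha}$, and put $\nu_N=m^{1/d}$. For powers of two $M$ with $N<M\le8m^{2/d}\log m$, put $\nu_M=\max\{1,m^{2/d}/M\}$. Let $q=\lceil\log m\rceil$. With probability at least $1-C/\log m$ the following hold.

1. The inputs are $m^{-2/d}/\log m$-separated, and their first coordinates are $m^{-2}/\log m$-separated.
2. Every cube of side $m^{-1/d}$ contains at most $C\log m$ inputs.
3. For each $M>N$ and each cube $Q$ of the grid of side $1/\nu_M$, there are fewer than $q$ disjoint pairs $(i,i')$ with $x_i\in Q$ and $|x_i-x_{i'}|\le8/M$.

The first is a union bound over pairs, and the second is Chernoff's bound on a grid. The third fails for a given $Q$ with probability at most $(Cm^2\nu_M^{-d}M^{-d})^q/q!\le C^q/q!$, which decays faster than any power of $m$.

As in [10], [12], we adapt each bump to the distance $\delta_i$ from $x_i$ to its nearest neighbor. Let $N_i$ be the least power of two with $N_i\ge N$ and $N_i\delta_i>4$. Let $j_i$ be a nearest lattice point to $N_ix_i$. Use a profile with values in $[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. Put
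$$S_0=\sum_{i=1}^mc_iB_{N_i,j_i}.$$
The $i$-th bump equals $1$ at $x_i$ and is supported within distance $3\delta_i/8$ of $x_i$. So the supports are disjoint, $S_0(x_i)=c_i$, and $\|S_0\|_\rho^2\le CmN^{-d}\le Cm^{-\alpha}$.

If $N_i=M>N$, then $\delta_i\le8/M$, so by property 1 the scale $M$ is one of those above. Choose a maximal family of disjoint pairs for a cube $Q$ as in property 3. Every $x_i\in Q$ with $N_i=M$ is within $8/M$ of a point of this family. By property 2, there are at most $C\log^2m$ such $i$. For $M=N$, property 2 gives this bound directly.

By greedy coloring, the terms with $N_i=M$ thus split into at most $C\log^2m$ $(\nu_M,M)$-sums. There are $O(\log m)$ scales.

The expressions in $V_L$ that define $\theta_L$ are monomials $\nu^aM^b$ with $a\ge b\ge0$, and $\theta_L(\alpha)$ is the largest of the numbers $(a+b(1+\alpha))/d$. This handles $M=N$. For $M>N$ we have $\nu_M\le m^{1/d}$ and $\nu_MM\lessapprox m^{2/d}$, so
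$$\nu_M^aM^b=\nu_M^{a-b}(\nu_MM)^b\lessapprox m^{(a+b)/d}.$$
By Lemma 4, $S_0$ has cost $(V,W)$ with $V\lessapprox m^{\theta_L(\alpha)}$ and $W\lessapprox m^4$.

Lemma 2(c) with $k=m^7$ gives a net within $\eta=CVm^{-7/2}$ of $S_0$. Since $\theta_L(\alpha)<3$, we have $\eta\le Cm^{-1/2}$. Remove the remaining errors at the inputs by adding their piecewise linear interpolant in $x^{(1)}$, extended by constants. This function is bounded by $\eta$ and uses $m+1$ neurons. By property 1 its path norm is at most $C\eta m^3\log m\le CV$. The resulting net is $S$. ∎

### B. Second differences of nets with small weights

ReLU nets are differences of convex functions [20]. We need a quantitative form of this fact. Write $\Delta_tf(x)=f(x+t)-2f(x)+f(x-t)$.

**Lemma 5.** *Every $f\in\mathcal F_L$ has a control function $U_f\in L\mathcal F_L$ such that $U_f\pm f$ are convex, $1$-Lipschitz and at most $1$ in absolute value at $0$. For $\rho\in\Xi_2$ and $|t|\le1$,*
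$$\int|\Delta_tf|\,d\rho\le C|t|^2,\tag{5}$$
*with $C$ independent of $L$.*

**Proof.** Take $U_f=0$ on $\mathcal F_0$, and $U_{\sigma(h)}=U_h+\sigma(-h)$. Then
$$U_{\sigma(h)}+\sigma(h)=\max\{U_h+h,\,U_h-h\},\qquad U_{\sigma(h)}-\sigma(h)=U_h-h .$$
For $f=\sum\lambda_a\sigma(h_a)$ take $U_f=\sum|\lambda_a|U_{\sigma(h_a)}$. The first assertion follows by induction.

In particular, $U_f$ is convex and $1$-Lipschitz, and $|\Delta_tf|\le\Delta_tU_f$. The Lebesgue integral of $\Delta_tU_f$ over $\mathbb I^d$ is the difference of the integrals of $U_f(\cdot+t)-U_f$ over $\mathbb I^d$ and over $\mathbb I^d-t$. This integrand is at most $|t|$ in absolute value, and the two cubes differ by a set of measure at most $C|t|$. ∎

The next lemma is a functional form of the polytope approximation of Bronshtein and Ivanov [22].

**Lemma 6.** *Let $U$ be convex and $1$-Lipschitz, with $|U(0)|\le1$, and let $0<w\le1$. There is a set $Y\subset2\mathbb I^d$ of at most $Cw^{-d}$ nodes with the following property. Each $x\in\mathbb I^d$ is a convex combination $\sum_{v\in Y}\beta_v(x)v$ such that the operator $Tf(x)=\sum_v\beta_v(x)f(v)$ satisfies*
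$$TU(x)-U(x)\le Cw^2,\qquad\sum_v\beta_v(x)|v-x|\le Cw .$$

**Proof.** Let $\tilde U=U+|\cdot|_2^2$, and let $\pi(z)$ minimize $\tilde U(v)+|v-z|_2^2/2$ over $v\in2\mathbb I^d$. Let $Y$ consist of the vertices of $2\mathbb I^d$ and the points $\pi(z)$ with $z\in w\mathbb Z^d$ and $|z|\le C_0$, for a large constant $C_0$.

Choose $\beta(x)$ to minimize $T\tilde U(x)$. By linear programming duality, $T\tilde U(x)=\ell(x)$ for an affine $\ell$ with $\ell\le\tilde U$ on $Y$. We have $\ell(x)\ge\tilde U(x)\ge-C$, and $\ell\le C$ on $2\mathbb I^d\supset x+\mathbb I^d$. So the gradient $g$ of $\ell$ is bounded by a constant.

Take a grid point $z$ with $|z-x-g|\le w$, and put $v=\pi(z)$. Then $z-v$ is a subgradient at $v$ of $\tilde U$ restricted to $2\mathbb I^d$. Hence
$$0\le(\tilde U-\ell)(v)\le(\tilde U-\ell)(x)+(z-v-g)\cdot(v-x)\le(\tilde U-\ell)(x)+\tfrac14|z-x-g|_2^2 .$$
Thus $T\tilde U(x)-\tilde U(x)\le dw^2/4$. The left side is the sum of the nonnegative terms $TU(x)-U(x)$ and $\sum_v\beta_v|v-x|_2^2$. ∎

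Let $H_L(\eta)$ be the logarithm of the least size of an $\eta$-cover of $\mathcal F_L$ by its own elements in $C(2\mathbb I^d)$. Since $f(2\,\cdot)/2\in\mathcal F_L$ for $f\in\mathcal F_L$, arbitrary covers on $\mathbb I^d$ suffice, up to a constant factor in $\eta$.

The next two proofs use the same chain. For $h\in\mathcal F_{L-1}$ and $j\ge0$, let $h_j$ be a nearest element of a minimal $2^{-j}$-cover, and put $h_{-1}=0$. The *link* $e_j=\sigma(h_j)-\sigma(h_{j-1})$ is $2$-Lipschitz and bounded by $3\cdot2^{-j}$ on $2\mathbb I^d$. There are at most $\exp(2H_{L-1}(2^{-j}))$ links at level $j$. Given $0<w\le1$, put
$$b_j=\min\{2^{-j},w\},\qquad v_j=b_j\min\{b_j,w^2\}.$$
Considering $2^{-j}\le w^2$ and $2^{-j}>w^2$ separately, we get
$$v_j\le w^3,\qquad v_j2^{j\gamma}\le w^{4-2\gamma}\quad(1\le\gamma\le2).\tag{6}$$

**Lemma 7.** *Let $0<\eta\le1$.*

*(a) With $C$ independent of $L$, $H_L(\eta)\le C\min\{\eta^{-d/2},\,L\eta^{-2}\log^2(2/\eta)\}$.*

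*(b) For $d\ge3$ and fixed $L\ge1$, $H_L(\eta)\le C\eta^{-d/s_L}\log^C(2/\eta)$.*

**Proof.** (a) By Bronshtein's theorem [21], uniformly bounded and uniformly Lipschitz convex functions on a cube have uniform entropy $O(\eta^{-d/2})$. Writing $f=(U_f+f)-U_f$ gives the first bound.

For any $k$ points $z_i\in\mathbb I^d$ and independent signs $\xi_i$, [7, Theorem 2] gives $\mathbf E\sup_{\mathcal F_L}\sum_i\xi_if(z_i)\le C\sqrt{Lk}$. So the fat-shattering dimension at scale $\eta$ is at most $CL\eta^{-2}$. By [24], the uniform entropy on $n$ points is at most $C(1+\mathrm{fat}_{c\eta})\log^2(2n/\eta)$. Applying this to an $\eta$-grid gives the second bound.

(b) We use induction on $L$. The argument is Maurey's sampling with a local variance bound, in the spirit of [23]. Let $\tau=2^{-J}$ with $J\ge1$, and $w=\tau^{1/s_L}$. For $f=\sum_a\lambda_a\sigma(h_a)\in\mathcal F_L$, let $e_{a,j}$ be the links of $h_a$. Then $f$ is within $\tau$ of $\sum_{j=0}^J\sum_a\lambda_ae_{a,j}$ on $2\mathbb I^d$. Put
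$$U=\frac1{J+1}\sum_{j=0}^J\sum_a|\lambda_a|U_{\sigma(h_{a,j})}.$$

By Bronshtein's theorem, $U$ is within $w^2$ on $2\mathbb I^d$ of one of $\exp(Cw^{-d})$ fixed functions satisfying the hypotheses of Lemma 6. Let $T$ be the operator of that function. Then $TU-U\le Cw^2$ on $\mathbb I^d$.

Jensen's inequality gives $|Tg-g|\le TU_g-U_g$ for every $g\in\mathcal F_L$. So on $\mathbb I^d$,
$$|(I-T)e_{a,j}|\le Cb_j,\qquad\sum_a|\lambda_a|\,|(I-T)e_{a,j}|\le CJw^2 .$$

Consider the random function that equals $\operatorname{sgn}(\lambda_a)e_{a,j}$ with probability $|\lambda_a|$, and zero otherwise. Its image under $I-T$ has second moment at most $CJv_j$ at each point. Let $\bar e_j$ be the average of
$$k_j=\lceil CJ^4(v_j\tau^{-2}+b_j\tau^{-1})\rceil$$
independent copies. By Bernstein's inequality and a union bound, some realization satisfies
$$\Big|(I-T)\Big(\bar e_j-\sum_a\lambda_ae_{a,j}\Big)\Big|\le\frac\tau{J+1}$$
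at all points of a $\tau$-grid of $\mathbb I^d$.

On this grid, $f=Tf+(I-T)f$ is therefore determined within $4\tau$ by three pieces of data: the operator $T$, the values of $f$ at its nodes rounded to multiples of $\tau$, and the $\bar e_j$. Since $f$ is $1$-Lipschitz, counting the possibilities gives
$$H_L(C\tau)\le CJw^{-d}+C\sum_{j=0}^Jk_j\big(1+H_{L-1}(2^{-j})\big).$$

For $L=1$ we have $H_0(2^{-j})\le CJ$. By (6) the sum is at most $CJ^C(w^3\tau^{-2}+w\tau^{-1})\le CJ^Cw^{-d}$.

For $L\ge2$ put $\gamma=d/s_{L-1}\in[1,2]$. By induction and (6), the sum is at most $CJ^C(w^{4-2\gamma}\tau^{-2}+\tau^{-\gamma})$. The first term in the bracket equals $w^{-d}$ by the definition of $s_L$. The second is at most $w^{-d}$ because $s_L\le s_{L-1}$. ∎

The lower bounds rest on the quantity
$$R_L(w)=\sup_{|t|\le w}\mathbf E\sup_{f\in\mathcal F_L}\Big|\sum_{i=1}^m\xi_i\Delta_tf(x_i)\Big|,$$
where the $\xi_i$ are independent signs and the expectation also covers the inputs.

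**Lemma 8.** *Let $\rho\in\Xi_2$ and $0<w\le1$. The following hold with constants independent of $L$.*

*(a) If $w\ge1/m$, then $R_1(w)\lessapprox\sqrt m\,w^{3/2}$.*

*(b) Let $L\ge2$, $1\le\gamma\le2$ and $\Lambda\ge1$. If $H_{L-1}(\eta)\le\Lambda\eta^{-\gamma}$ for $1/(2m)\le\eta\le1$, then*
$$R_L(w)\lessapprox L\Lambda\min\big\{\sqrt m\,w^{2-\gamma},\ w\,m^{1-1/(2\gamma)}\big\}.$$

*(c) If $d=1$ and $w\le1/m$, then $R_L(w)\lessapprox w$.*

**Proof.** By convexity it suffices to take the supremum over $f=\sigma(h)$ with $h\in\mathcal F_{L-1}$. The links satisfy $|\Delta_te_j|\le Cb_j$ and, by (5), $\int|\Delta_te_j|^2d\rho\le Cv_j$. Put $\bar H_j=1+H_{L-1}(2^{-j})$. Bernstein's maximal inequality gives, for every $J$,
$$R_L(w)\le4m2^{-J}+C\sum_{j=0}^J\Big(\sqrt{mv_j\bar H_j}+b_j\bar H_j\Big).$$

For (a), take $2^{-J}\approx m^{-2}$. Then (6) gives $R_1(w)\lessapprox\sqrt m\,w^{3/2}+w$, and the first term dominates.

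For (b), put $w_0=m^{-1/(2\gamma)}$ and take $2^{-J}\in(w_0^2/2,w_0^2]$. By (6),
$$R_L(w)\lessapprox\Lambda\big(\sqrt m\,w^{2-\gamma}+mw_0^2\big).\tag{7}$$
Since $mw_0^2=\sqrt m\,w_0^{2-\gamma}$, this proves (b) for $w\ge w_0$, where the first term of the minimum is the smaller one.

Now let $w<w_0$ and $|t|\le w$, and put $t'=(w_0/w)t$. The function $\lambda\mapsto\Delta_{\lambda t}U_f(x)$ is convex and vanishes at $0$. Hence
$$|\Delta_tf|\le\Delta_tU_f\le\frac w{w_0}\Delta_{t'}U_f .$$
Using $U_f\in L\mathcal F_L$, then symmetrization, (5) and (7), we obtain
$$\mathbf E\sup_{f\in\mathcal F_L}\sum_i|\Delta_tf(x_i)|\le\frac{Lw}{w_0}\,\mathbf E\sup_{f\in\mathcal F_L}\sum_i\Delta_{t'}f(x_i)\le\frac{Lw}{w_0}\big(Cmw_0^2+2R_L(w_0)\big)\lessapprox L\Lambda\,wmw_0 .$$
This is the second term of the minimum.

For (c), the measure $U_f''$ has total mass at most $2$, and $|\Delta_tf(x)|\le w\,U_f''([x-w,x+w])$. So $\sum_i|\Delta_tf(x_i)|$ is at most $2w$ times the largest number of inputs in an interval of length $2w$. This number has expectation $O(\log m)$. ∎

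### C. Proofs of the main results

**Proof of Theorem 1(i).** We first construct a teacher. Let $n=\lceil m^{1/(2r+d)}\rceil$, and choose $0\le\varphi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\varphi(\cdot-j)=1$. Let $\mathcal G$ consist of the functions
$$\sum_{|j|\le n}\ \sum_{|\beta|_1\le r_0}c_{j,\beta}\prod_k(nx^{(k)}-j_k)^{\beta_k}\varphi(nx^{(k)}-j_k),\qquad|c_{j,\beta}|\le c_0 .$$
This class is uniformly bounded and spans a space of dimension at most $Cn^d$. Taylor expansion gives $g_0\in\mathcal G$ with $\|g_0-f^*\|_\infty\le Cn^{-r}$. Let $\hat g$ be a measurable minimizer of the training error over $\mathcal G$.

Write $\|\cdot\|_m$ for the empirical norm and $\Pi$ for the empirical projection onto the span of $\mathcal G$. Comparing the training errors of $\hat g$ and $g_0$ gives
$$\|\hat g-g_0\|_m\le2\|\Pi\varepsilon\|_m+Cn^{-r},\qquad\mathbf E\|\Pi\varepsilon\|_m^2\le Cn^d/m .$$
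To pass to $\|\cdot\|_\rho$ we use an offset argument as in [26]. With suprema over $u\in\mathcal G-g_0$, symmetrization and contraction give
$$\mathbf E\sup\big(\|u\|_\rho^2-2\|u\|_m^2\big)\le\mathbf E\sup\Big(\frac4m\sum_i\xi_iu(x_i)^2-\|u\|_\rho^2\Big)\le\mathbf E\sup\Big(\frac Cm\sum_i\xi_iu(x_i)-\|u\|_\rho^2\Big).$$
Maximizing over the whole span in an $L^2_\rho$-orthonormal basis bounds the right side by $Cn^d/m$. Therefore
$$\mathbf E\|\hat g-f^*\|_\rho^2\le Cm^{-\alpha_r}.\tag{8}$$

By Lemma 4, $\hat g$ has cost $(Cn^{s_L},Cn^{2d})$ at each fixed depth $L$. With $L=1$, Lemma 1(d) gives a shallow net $g$ with $m$ neurons such that
$$\|g-\hat g\|_\infty\le C(n^d/m)^{(d+3)/(2d)}\le Cm^{-\alpha_r/2}.$$

Almost surely the first coordinates of the inputs are distinct and less than $1$. Let $\tau\le e^{-m}$ be less than half their least gap, and put
$$h(x)=g(x)+\sum_i\big(y_i-g(x_i)\big)\,\sigma\big(1-|x^{(1)}-x_i^{(1)}|/\tau\big).$$
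Each hat function is a combination of three neurons. So $h$ is a shallow interpolant of width $4m$, and $\|h-g\|_\rho\le C(me^{-m})^{1/p}$.

Adding $t\,\sigma(x^{(1)}-\max_ix_i^{(1)})$ with $|t|\le1/m$ gives infinitely many interpolants, which we extend to depth $L$. They have zero training error, so they are global minima. All of them satisfy
$$\|h-f^*\|_\rho^2\le C\big(\|\hat g-f^*\|_\rho^2+m^{-\alpha}\big).\tag{9}$$
Together with (8), this proves (1). ∎

**Proof of Theorems 1(ii) and 2(i).** Fix a depth $L$ allowed in Theorem 3. Lemma 2(c) with $k=m^7$ turns $\hat g$ into a teacher net $g$ with widths at most $Cm^9$ and
$$\|g-\hat g\|_\infty\le Cm^{-1/2},\qquad\mathcal P(g)\le Cm^{s_L/d}\le Cm^{\theta_L(\alpha)}.$$
Its residuals are bounded by a constant $C_1$.

On the event of Theorem 3, put $h=g+C_1S$ with $c_i=(y_i-g(x_i))/C_1$, and perturb it as in the previous proof. Off this event, use the nets of the previous proof. In both cases $h$ interpolates and satisfies (9), and on the event $\mathcal P(h)\lessapprox m^{\theta_L(\alpha)}$. This proves Theorem 2(i).

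For Theorem 1(ii), choose $L_0\ge2$ with $\theta_{L_0}\le\theta_\infty+\delta/2$ on $[0,1]$. Construct $h$ at depth $L_0$ and extend it to depth $L$. ∎

**Proof of Theorems 1(iii) and 2(ii).** Define $w$ by $w^d=m^{-1-\alpha}\log^3m$, so that $w^d\le1/m$ for large $m$. Let $Af(x)$ be the mean of $f$ over $x+w\mathbb I^d$. Put
$$\mathcal I=\{i:|x_i|\le1-w\},\qquad\Theta=(2w)^{-d}\sum_{i\in\mathcal I}\mathbf 1_{x_i+w\mathbb I^d}.$$
All sums below run over $\mathcal I$. With probability at least $1-C/\log m$,
$$\sum\varepsilon_i^2\ge\frac{\kappa^2m}2,\qquad\Big|\sum\varepsilon_i(f^*-Af^*)(x_i)\Big|\le\sqrt{m\log m},\qquad\|\Theta\|_{L^2}^2\le\frac{m\log m}{w^d},$$
and
$$\sup_{f\in\mathcal F_L}\Big|\sum\varepsilon_i(f-Af)(x_i)\Big|\le R_L(w)\log m .\tag{10}$$

The first two bounds follow from the inequalities of Hoeffding and Chebyshev. The third follows from Markov's inequality, since $\mathbf E\|\Theta\|_{L^2}^2\le C(mw^{-d}+m^2)$.

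For (10), note that $f-Af$ is the mean of $-\frac12\Delta_tf$ over $|t|\le w$. Given the inputs, the multipliers $\varepsilon_i\mathbf 1_{i\in\mathcal I}$ are independent, centered and bounded by $1$. By convexity, replacing them by random signs can only increase the expected supremum. Markov's inequality now gives (10).

Let $f$ satisfy (2) and put $g=f-f^*$. By the Cauchy–Schwarz inequality,
$$\sum\varepsilon_ig(x_i)=\sum\varepsilon_i^2+\sum\varepsilon_i\big(f(x_i)-y_i\big)\ge\frac{\kappa^2m}8 .$$
Since the density is bounded below,
$$\sum|Ag(x_i)|\le\|g\|_{L^2(\mathbb I^d)}\|\Theta\|_{L^2}\le\frac{Cm}{\sqrt{\log m}} .$$
Hence $\sum\varepsilon_i(f-Af)(x_i)\ge\kappa^2m/16$ for large $m$. As $f\in\mathcal P(f)\mathcal F_L$, (10) yields
$$\mathcal P(f)\gtrapprox m/R_L(w).$$

Lemma 8(a) now gives the exponent $\theta_1(\alpha)$ for $L=1$ and $d\ge3$. Lemma 8(c) gives $2+\alpha=\theta_\infty(\alpha)$ for $d=1$. Lemma 8(b) gives
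$$\mathcal P(f)\gtrapprox\frac1{L\Lambda}\max\Big\{m^{\frac12+(2-\gamma)\frac{1+\alpha}d},\ m^{\frac1{2\gamma}+\frac{1+\alpha}d}\Big\}.$$

For Theorem 2(ii) with $L\ge2$, Lemma 7(b) allows $\gamma=d/s_{L-1}$ and $\Lambda\lessapprox1$. The exponent is then (3).

For Theorem 1(iii) with $d\ge2$, we may assume $L\ge2$ because $\mathcal F_1\subset\mathcal F_2$. Lemma 7(a) allows $\gamma=\min\{2,d/2\}$ and $\Lambda\lessapprox L$. The exponent is then $\theta_\infty(\alpha)$. ∎

**Proof of Proposition 1 and Theorem 2(iii).** The upper bounds follow from Theorem 3 with $\alpha=0$, applied to the rescaled labels. For growing depth, apply it at a large fixed depth and extend the net.

For the lower bounds, fix a function $\phi$, and let $a_i$ be $\phi(x_i)-f^*(x_i)$ clipped to $[-1,1]$. Then $(\phi(x_i)-y_i)^2\ge(a_i-\varepsilon_i)^2$. The latter variables are independent, lie in $[0,4]$ and have mean at least $\kappa^2$. So $\phi$ has training error at most $\kappa^2/2$ with probability at most $e^{-cm}$.

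Suppose that a class $\mathcal C$ has a uniform $\kappa/(2V)$-cover with at most $e^{cm/2}$ elements. By a union bound, with probability at least $1-e^{-cm/2}$ no member of $V\mathcal C$ interpolates. Taking $\mathcal C=\mathcal F_L$ and using Lemma 7 proves Proposition 1(i) and Theorem 2(iii). It also proves Proposition 1(ii) for $L=1$.

For Proposition 1(ii) with $L\ge2$, let $Q=d_2+\dots+d_L$, and let $\mathcal C$ consist of the nets with these widths and path norm at most $1$. Rescale so that the incoming weights and bias of each neuron, and the output weights, have $\ell^1$ norm at most $1$. The inputs of the $d_2$ neurons in the second layer then lie in $\mathcal F_1$.

Approximate each of these inputs within $\eta/2$. Round the remaining $O(Q^2)$ parameters toward zero to multiples of $c\eta/Q^2$. This gives an $\eta$-cover of $\mathcal C$ of logarithmic size at most
$$QH_1(\eta/2)+CQ^2\log(2Q/\eta).$$
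By Lemma 7(b), this is $o(m)$ for $\eta=\kappa/(2V)$ and $V=m^{(d+3)/(2d)-\delta}$. ∎
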